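\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ResAlg}{\textsc{ReserveAlloc}}
\newcommand{\ClassAlg}{\textsc{ClassAlloc}}
\newcommand{\bk}{\bar{\kappa}}
\newcommand{\Fm}{\bar{F}}

\title{\LARGE \bf Exact Storage Requirements for Matching Clairvoyant
Shortfalls in Dynamic Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server shares a divisible, time-varying resource among $m$ users, who keep
it in finite buffers and suffer when it runs short. We determine how much
storage a causal server needs to do as well, for every user, as a clairvoyant
server with buffers $B_1,\ldots,B_m$. Supply and bounded consumption are
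arbitrary sequences. The causal server sees the buffers and the current
consumption, and is told the long-term average shortfalls it must match. We
prove that buffers $K_1,\ldots,K_m$ suffice if and only if
$\sum_{i\in U}K_i\ge\sum_{i,k\in U,\,i\le k}\max(B_i,B_k)$ for every set $U$
of users. Otherwise, the ratio of causal to clairvoyant dissatisfaction is
unbounded, even over inputs whose law is known. For equal buffers, the required
factor is thus exactly $(m+1)/2$. It becomes exactly $m$ under time-varying
polymatroid supply constraints. For equal buffers and linear costs with $L$
distinct slopes we also find the exact factor, which runs from the harmonic
number $H_m$ to $(m+1)/2$. For equal buffers and bounded concave costs, we find
the worst-case excess dissatisfaction when storage is insufficient. If
consumption is seen only after allocation, our guarantees hold with each $B_i$
increased by the maximum consumption in one slot.
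\end{abstract}
\begin{IEEEkeywords}
Resource allocation, Online algorithms, Energy storage
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{P}{erfect} foresight is a convenient assumption when planning
systems with storage, but it can overstate what an operator facing uncertainty
achieves \cite{ShenIP2026}. Bhimaraju, Chatterjee, and Varshney
\cite{BhimarajuCV2023} identified a setting where it does not. A server shares
a time-varying resource among $m$ users with unlimited buffers, and each user's
dissatisfaction is a concave function of its long-term average shortfall.
Assuming little beyond the existence of long-term averages, they show that a
simple policy based on these averages does as well as one that knows the whole
consumption process. They ask whether similar results hold for finite buffers,
and whether knowing the buffer levels then helps.

We take up this question without statistical assumptions. With finite buffers,
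a causal server cannot match a clairvoyant one on equal terms, because resource
placed in the wrong buffer cannot be taken back. We find exactly how much
additional storage removes this disadvantage. The answer applies in several
settings.

{\bf Renewable energy grid. } A study that assumes perfect foresight gives
battery sizes and an amount of unserved energy for each customer. Our results
give the smallest batteries with which these amounts can always be met in real
time.

{\bf Multimedia streaming. } An access point fills playback buffers over
channels that reach a changing set of users. We allow such constraints to vary
arbitrarily over time.

{\bf Packet switches. } If the empty part of a buffer is read as a queue, then
consumption is arriving traffic and shortfall is dropped traffic. We obtain the
exact memory with which a fluid multi-queue switch drops no more value than the
offline optimum.

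\subsection{Contributions}
Our causal server sees the buffer levels and the current supply and
consumption. Remark~\ref{rem:timing} treats the case where it sees consumption
only after allocating.

Our main result (Theorem~\ref{thm:main}) describes all buffer sizes with which
such a server can meet any given vector of long-term average shortfalls that a
clairvoyant server attains with buffers $B_i$. It is enough to give user $i$ a
buffer $B_i$, and to give each \emph{pair} of users a further $\max(B_i,B_k)$,
divided between the two in any way. No set of users can do with less than the
total that this assigns to its members and pairs. At the boundary of this
region, the worst-case cost ratio falls from infinity to at most one.

We prove three further results for equal buffers. First, for linear costs with
$L$ distinct slopes, the required storage factor is exactly
\begin{align}
\Gamma(m,L)=\frac{\nu H_\nu+(L-1)(\nu+L/2)}{m},
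\label{eq:gamma}
\end{align}
where $\nu=m-L+1$ and $H_n=\sum_{j=1}^n1/j$. A water-filling rule that knows
nothing about the input attains it. Second, under arbitrary time-varying
polymatroid supply constraints, the factor needed to match every user rises
from $(m+1)/2$ to exactly $m$. Third, for concave costs with values in $[0,1]$,
we compute the worst-case excess dissatisfaction for every factor $\gamma\ge1$.
If all users have the same cost function, this excess has a threshold at
$\gamma=\ln m$.

Sec.~\ref{sec:model} gives the model and relates it to earlier work.
Sec.~\ref{sec:reduction} reduces the problem to a condition on single slots and
states a general lower bound. Sec.~\ref{sec:main} proves the main result.
Secs.~\ref{sec:classes}, \ref{sec:network}, and~\ref{sec:gap} prove the three
further results, and Sec.~\ref{sec:conclusion} lists open questions.

\section{System Model}
\label{sec:model}

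We write $[m]=\{1,\ldots,m\}$, $x^+=\max(x,0)$, and $H_0=0$. For a vector $x$
and a set $J$ of users, $x_J=\sum_{i\in J}x_i$.

In slot $t=1,2,\ldots$, the server has $c(t)\ge0$ units of resource and user
$i$ wants to consume $F_i(t)$ units. We call the sequence $\{c(t),F(t)\}$ the
\emph{input}. An allocation $S(t)\ge0$ is feasible if $S_{[m]}(t)\le c(t)$. If
user $i$ has a buffer of size $K_i$, its net level $X_i$, shortfall $\kappa_i$,
and stock $Q_i$ satisfy
\begin{align*}
X_i(t)&=Q_i(t)+S_i(t)-F_i(t),\\
\kappa_i(t)&=(-X_i(t))^+,\\
Q_i(t+1)&=\min\{X_i(t)^+,K_i\}.
\end{align*}
These are the finite-buffer dynamics of \cite[App.~B]{BhimarajuCV2023}. Let
$\bk_i(T)=\frac1T\sum_{t=1}^T\kappa_i(t)$. The \emph{cost} is the long-term
average dissatisfaction
\begin{align*}
\limsup_{T\to\infty}\frac1m\sum_{i=1}^mV_i(\bk_i(T)),
\end{align*}
where each $V_i$ is continuous, non-decreasing, and concave, with $V_i(0)=0$.

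\subsection{Assumptions}
The only assumption on the input is that $0\le F_i(t)\le\Fm$, for an arbitrary
fixed $\Fm>0$. Initial stocks are arbitrary unless stated otherwise.

A \emph{schedule} is any sequence of feasible allocations, and may depend on
the entire input. Schedules use buffers of sizes $B_i>0$, and we mark their
variables with a superscript $o$. A \emph{policy} uses buffers of sizes $K_i$.
It chooses $S(t)$ from $Q(t)$, $c(t)$, $F(t)$, and the past. Our policies are
deterministic, while our lower bounds also cover randomized ones.

\subsection{Objective}
A vector $\kappa^*$ is \emph{attainable} on an input if some schedule has
$\bk^o(T)\to\kappa^*$. We say that $K$ \emph{replaces foresight} if, for every
$\kappa^*$, there is a policy with
\begin{align}
\limsup_{T\to\infty}\bk_i(T)\le\kappa_i^*\quad\text{for all }i
\label{eq:match}
\end{align}
on every input on which $\kappa^*$ is attainable.

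Such a policy has cost at most $\frac1m\sum_iV_i(\kappa_i^*)$. It also matches
every other continuous non-decreasing objective, such as the fairness criterion
$\max_iV_i$. The $m$ numbers $\kappa^*_i$ are its only prior information. They
play the part that the solution of the static problem plays in
\cite[Thm.~1]{BhimarajuCV2023}. We do not address how to compute the best
$\kappa^*$.

Our converses take a strong form. A \emph{block input} is a concatenation of
i.i.d.\ blocks of a fixed length. We say that $K$ \emph{fails unboundedly} if,
for every $M$, there are a block input, an almost surely attainable
$\kappa^*$, and costs $V_i(x)=w_ix$ for which every policy almost surely has
cost greater than $\frac Mm\sum_iw_i\kappa_i^*$. The policy may know the law of
the input. Such a $K$ does not replace foresight.

\begin{remark}
\label{rem:timing}
In \cite{BhimarajuCV2023}, allocation precedes consumption. Our lower bounds
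then hold all the more, and our guarantees hold with $B_i+\Fm$ in place of
$B_i$ in the storage requirements. To see this, split each slot into one with
only the supply and one with only the consumption. Run our rules on the split
input, discarding what does not fit in a buffer. The allocation then does not
use $F(t)$. Any original schedule can be run on the split input with buffers
$B_i+\Fm$, and
\begin{align*}
\min\{q+s,B_i+\Fm\}-F_i\ge\min\{q+s-F_i,B_i\}.
\end{align*}
By induction, it has no less stock and no more shortfall in each original slot.
So the bound \eqref{eq:compare} below, from which all our guarantees follow,
holds against the original schedule.
\end{remark}

\begin{remark}
Some feedback is indispensable. Let $m=2$ and $c(t)=\Fm$, and let a fair coin
decide in each slot which user consumes $\Fm$. Zero shortfall is attainable.
Suppose the allocations are independent of consumption. In any $n$ consecutive
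slots, some user receives at most $n\Fm/2$, and with probability $2^{-n}$ it is
the only consumer. Taking $n\Fm/2>\max_iK_i$ shows that the average shortfall
is positive, however large the buffers are.
\end{remark}

\begin{remark}
The closest earlier work is in online buffer management. With equal buffers and
a clairvoyant that loses nothing, our problem is the cup game, whose optimal
factor is $H_m$ \cite{DietzS1987,ChrobakCINSW2001,BarNoyFLN2003}. Our constant
$\Gamma(m,1)$ is this one, and the ``test'' in Appendix~\ref{app:lower} is the
classical adversary for that game. Bounded queues at full load in changing
networks are also known when nothing has to be dropped
\cite{AwerbuchBBS2001,AnshelevichKK2008}. Maintaining one inequality for each
set of buffers is a familiar device in this literature.

Under overload, the usual measure is the ratio of throughputs. It is $e/(e-1)$
for large equal buffers \cite{AzarL2006,Bienkowski2014}, is bounded by
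constants for queues of different values \cite{AlBawaniS2013,KawaharaKM2015},
and tends to one as the online buffers grow \cite{AlbersS2005,AwerbuchBS2003}.
Universal scheduling \cite{Neely2010} likewise has an additive error that
shrinks with the buffer size. These guarantees allow a fixed fraction of the
demand to be lost needlessly, so they say little about costs that are steep
near zero. For a single store, \cite{AsgariN2026} gives optimal regret against
a class of fixed policies. To our knowledge, the storage needed to match the
clairvoyant exactly, user by user and under overload, was not known.
\end{remark}

\section{Reduction to a One-Slot Condition}
\label{sec:reduction}

Our policies ask each set of users to hold a joint reserve. A \emph{reserve
function} on $P\subseteq[m]$ is a set function $r$ with $r(\emptyset)=0$ and
\begin{align}
r(J\cup\{j\})\ge r(J)+B_j,\quad J\subseteq P,\ j\in P\setminus J.
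\label{eq:reserve}
\end{align}
Fix a slot and put $h(J)=r(J)-X_J$. The set $J$ is \emph{short} if $h(J)>0$. It
is \emph{tight} if no feasible allocation gives it more than $S_J$. In
particular, $\emptyset$ is tight. The allocation is \emph{safe} for $(P,r)$ if
the following hold.
\begin{itemize}
\item[(S1)] For every $J\subseteq P$, some tight $J'\subseteq P$ satisfies
$h(J)\le h(J')-B_{J'\setminus J}$.
\item[(S2)] Every $j\in P$ with $X_j>K_j$ satisfies
$K_j\ge r(J\cup\{j\})-r(J)$ for all $J\subseteq P$.
\end{itemize}

\begin{theorem}
\label{thm:reduction}
Let $r$ be a reserve function on $[m]$. Suppose that for every ordering of the
users and all possible $Q(t)$, $c(t)$, and $F(t)$, some feasible allocation is
safe for $(P,r)$ for all prefixes $P$ of the ordering. Then $K$ replaces
foresight.
\end{theorem}

The proof rests on a pathwise comparison.

\begin{claim}
\label{claim:compare}
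If the allocations in slots $t_0,\ldots,t_1$ are safe for $(P,r)$, then for
every schedule,
\begin{align}
\sum_{t=t_0}^{t_1}\big(\kappa_P(t)-\kappa^o_P(t)\big)
\le\max_{J\subseteq P}\big(r(J)-Q_J(t_0)\big).
\label{eq:compare}
\end{align}
\end{claim}
\begin{proof}
Let $A$ be the right side of \eqref{eq:compare}, and let $E(t)$ be the sum on
the left taken up to slot $t-1$. We show by induction that, for all
$J\subseteq P$,
\begin{align}
E(t)+r(J)-Q_J(t)\le A+B_J-Q^o_J(t).
\label{eq:invariant}
\end{align}
The claim is the case $J=\emptyset$, $t=t_1+1$. At $t=t_0$,
\eqref{eq:invariant} holds because $Q_i^o\le B_i$.

Assume \eqref{eq:invariant} at time $t$, and put $D_i=B_i-Q^o_i(t+1)$. Since
$0\le D_i\le B_i$, all sets $J,J'$ satisfy
\begin{align}
D_{J'}\le D_J+B_{J'\setminus J}.
\label{eq:swap}
\end{align}
A tight $J'\subseteq P$ has $S_{J'}\ge S^o_{J'}$. Also,
$Q_i^o(t+1)\le X_i^o+\kappa_i^o(t)$. So \eqref{eq:invariant} gives
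\begin{align*}
E(t)+h(J')\le A+B_{J'}-X^o_{J'}\le A+D_{J'}+\kappa^o_P(t).
\end{align*}
By (S1) and \eqref{eq:swap}, this extends to every $J\subseteq P$:
\begin{align}
E(t)+h(J)\le A+D_J+\kappa^o_P(t).
\label{eq:midslot}
\end{align}

It remains to account for the policy's shortfall and overflow. Let
$O=\{i\in P:X_i<0\}$ and $W=\{i\in P:X_i>K_i\}$. Given $J\subseteq P$, put
$J''=(J\setminus W)\cup O$. Then
\begin{align*}
X_{J''}&=Q_J(t+1)-K_{J\cap W}-\kappa_P(t),\\
r(J'')&\ge r(J)-K_{J\cap W}+B_{O\setminus J},
\end{align*}
where the second line uses (S2) and \eqref{eq:reserve}. Hence
\begin{align*}
h(J'')\ge r(J)-Q_J(t+1)+\kappa_P(t)+B_{O\setminus J}.
\end{align*}
Apply \eqref{eq:midslot} to $J''$ and use $D_{J''}\le D_J+B_{O\setminus J}$.
The result is \eqref{eq:invariant} at time $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We use Blackwell's approachability argument \cite{Blackwell1956} in its
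largest-debt-first form \cite{HouBK2009}. Divide time into frames, where frame
$n$ has $n$ slots. Let $x_n$ be the policy's shortfall vector in frame $n$
minus $n\kappa^*$, and let $z_n=(x_1+\cdots+x_{n-1})^+$ coordinatewise. In
frame $n$, order the users by decreasing entries of $z_n$ and use safe
allocations for this ordering.

Take a schedule that attains $\kappa^*$, and define $y_n$ for it as $x_n$ was
defined for the policy. Then $Y_n=y_1+\cdots+y_n=o(n^2)$. Bounded consumption
gives $x_n=\mathcal O(n)$, $z_{n+1}-z_n=\mathcal O(n)$, and
$z_n=\mathcal O(n^2)$.

The vector $z_n$ is a non-negative combination of indicators of prefixes, with
coefficients summing to $\|z_n\|_\infty$. So Claim~\ref{claim:compare} gives
\begin{align*}
\langle z_n,x_n\rangle\le\langle z_n,y_n\rangle+r([m])\|z_n\|_\infty.
\end{align*}
Summing $\|z_{n+1}\|_2^2\le\|z_n+x_n\|_2^2$ over $n\le N$, we get
\begin{align*}
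\|z_{N+1}\|_2^2\le2\sum_{n=1}^N\langle z_n,y_n\rangle+\mathcal O(N^3).
\end{align*}
Summation by parts turns the last sum into
\begin{align*}
\langle z_N,Y_N\rangle-\sum_{n=1}^{N-1}\langle z_{n+1}-z_n,Y_n\rangle=o(N^4).
\end{align*}
Thus $z_{N+1}=o(N^2)$. The first $N$ frames have $N(N+1)/2$ slots and the next
has only $N+1$, so \eqref{eq:match} follows.
\end{proof}

There is a convenient way to check (S1). Call $J\subseteq P$ \emph{closed} if
\begin{align}
h(J\cup I)<h(J)+B_{I\setminus J}\ \text{ for all }I\subseteq P,\
I\not\subseteq J.
\label{eq:closed}
\end{align}
Then (S1) holds if every short closed set is tight. Indeed, given $J$, let
$J'\subseteq P$ be a largest set that maximizes $h(J')-B_{J'\setminus J}$. If
the maximum is $0$, then $h(J)\le0$ and the empty set serves in (S1). Otherwise
$J'$ is short. It is also closed, since a violation of \eqref{eq:closed} would
give a larger maximizer.

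We next state the lower bound behind our converses. Partition the users into
non-empty \emph{classes} $G_1,\ldots,G_L$, with $B_i$ constant on each class.
Let $\ell(i)$ be the class of user $i$, let $P_l=G_1\cup\cdots\cup G_l$, and
let $P_0=\emptyset$. For $U\subseteq[m]$, put $u_l=|U\cap G_l|$ and
\begin{align}
\rho(U)=\sum_{l:\,u_l>0}\big(B_{U\cap P_{l-1}}+H_{u_l}B_{U\cap G_l}\big).
\label{eq:rho}
\end{align}
Call $U$ \emph{overloaded} if $\rho(U)>K_U$.

\begin{claim}
\label{claim:lower}
There is an $\eta>0$ such that, for every $\delta\in(0,\frac12)$, some block
input has the following properties.
\begin{itemize}
\item[(a)] A vector $\kappa^*$ with $\kappa_i^*\le2\Fm\delta^{L-\ell(i)+1}$ is
almost surely attainable.
\item[(b)] Under any policy, almost surely for all large $T$, every overloaded
set has a user with $\bk_i(T)\ge\eta\delta^{L-\ell(i)}$.
\item[(c)] Under any policy, almost surely for all large $T$, every user has
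$\bk_i(T)\ge\eta\delta^{L-\ell(i)+1}$.
\end{itemize}
In particular, if some set is overloaded, then $K$ fails unboundedly with the
slopes $w_i=\delta^{\ell(i)-L}$.
\end{claim}
\begin{proof}
The construction is in Appendix~\ref{app:lower}.
\end{proof}

\section{The Exact Storage Region}
\label{sec:main}

The right reserve function turns out to be
\begin{align*}
R(J)=\sum_{i,k\in J,\ i\le k}\max(B_i,B_k).
\end{align*}
\ResAlg{} (Alg.~\ref{alg:reserve}) restores these reserves among the first
user, then among the first two users, and so on.

\begin{algorithm}
\caption{\ResAlg{} (one slot, users in priority order)}
\label{alg:reserve}
\begin{algorithmic}[1]
\State $X\gets Q(t)-F(t)$
\For{$l=1$ \textbf{to} $m$}
  \While{supply remains and $[l]$ has a short subset}
    \State $I\gets$ an inclusion-minimal short subset of $[l]$
    \State \parbox[t]{0.72\linewidth}{Serve users in $I$, keeping
    $X_i\le K_i$, until $X_I=R(I)$ or the supply is used up\strut}
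  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
The buffer sizes $K$ replace foresight if and only if
\begin{align}
K_U\ge R(U)\quad\text{for all }U\subseteq[m].
\label{eq:region}
\end{align}
If \eqref{eq:region} does not hold, then $K$ fails unboundedly.
\end{theorem}

When all $B_i=B$, condition \eqref{eq:region} reads
$\sum_{i\in U}(K_i/B-1)\ge\binom{|U|}{2}$. These are Landau's inequalities for
the scores of a tournament \cite{Landau1953}. A common size $K_i=\gamma B$
satisfies them exactly when $\gamma\ge(m+1)/2$.

The property of $R$ that we need is that, whenever $J\not\subseteq I$,
\begin{multline}
R(I\cup J)+R(I\cap J)-R(I)-R(J)\\
=\sum_{i\in I\setminus J}\ \sum_{k\in J\setminus I}\max(B_i,B_k)
\ge B_{I\setminus J}.
\label{eq:super}
\end{multline}

\begin{claim}
\label{claim:reserve-safe}
Under \eqref{eq:region}, \ResAlg{} is well defined, and its allocation is safe
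for $([p],R)$ for every $p\le m$.
\end{claim}
\begin{proof}
Each pass through the inner loop is possible because $K_I\ge R(I)$. Net levels
only rise, so no set is chosen twice. Since $X\le K$ throughout, (S2) holds.

Let $J\subseteq[p]$ be short and closed at the final net levels $X$. Then $J$
was short throughout the slot. So the supply was used up with $l\le p$, and all
chosen sets lie in $[p]$. We show that they all lie in $J$, which makes $J$
tight and proves (S1).

Suppose not. Let $I$ be the last chosen set not contained in $J$, and let $X'$
be the net levels just after $I$ was served. All later service goes to $J$, so
$X=X'$ outside $J$. No proper subset of $I$ was short when $I$ was chosen. This
gives both $J\not\subseteq I$ and $X'_{I\cap J}\ge R(I\cap J)$. Since
$X'_I\le R(I)$,
\begin{align*}
X_{I\setminus J}\le R(I)-R(I\cap J).
\end{align*}
Together with \eqref{eq:super}, this yields
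\begin{align*}
h(I\cup J)-h(J)=R(I\cup J)-R(J)-X_{I\setminus J}\ge B_{I\setminus J},
\end{align*}
contrary to \eqref{eq:closed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $R$ satisfies \eqref{eq:reserve} and does not depend on how the
users are ordered. So \eqref{eq:region} is sufficient, by
Claim~\ref{claim:reserve-safe} and Theorem~\ref{thm:reduction}.

Conversely, number the users so that $B_1\ge\cdots\ge B_m$, and take the
classes $G_l=\{l\}$. Then $\rho(U)=R(U)$ for every $U$. A set violating
\eqref{eq:region} is therefore overloaded, and Claim~\ref{claim:lower} applies.
\end{proof}

\begin{remark}
If the buffers start full, \eqref{eq:region} makes the right side of
\eqref{eq:compare} zero. For linear costs, order the users by decreasing slope.
Then \ResAlg{} accumulates no more cost than any schedule, at every horizon,
and it needs no target $\kappa^*$.
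\end{remark}

\section{Water-Filling for $L$ Priority Classes}
\label{sec:classes}

Now let $B_i=B$ and $K_i=\gamma B$ for all $i$. Less storage is needed when
there are only $L\le m$ priority classes $G_1,\ldots,G_L$. Define
\begin{align*}
d_l(n)=\min(n,l)+H_{(n-l)^+},\qquad r_l(n)=B\sum_{j=1}^nd_l(j).
\end{align*}
On $P_l$ we use the reserve function $J\mapsto r_l(|J|)$, which satisfies
\eqref{eq:reserve} since $d_l\ge1$. The identity
$\sum_{j=0}^{\nu-1}H_j=\nu H_\nu-\nu$ shows that $r_L(m)=m\,\Gamma(m,L)B$, with
$\Gamma$ as in \eqref{eq:gamma}. \ClassAlg{} (Alg.~\ref{alg:class}) restores
these reserves by water-filling.

\begin{algorithm}
\caption{\ClassAlg{} (one slot)}
\label{alg:class}
\begin{algorithmic}[1]
\State $X\gets Q(t)-F(t)$
\For{$l=1$ \textbf{to} $L$}
  \If{$X_J<r_l(|J|)$ for some $J\subseteq P_l$}
    \State \parbox[t]{0.72\linewidth}{Raise the lowest $X_i$, $i\in P_l$, to a
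    common level, stopping as soon as no such $J$ is left or the supply is used
    up\strut}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Only the sums of the $n$ lowest levels, $n\le|P_l|$, have to be checked.
Sorting and binary search therefore implement a slot in $\mathcal O(Lm\log m)$
time. With singleton classes, $r_l(|J|)=R(J)$ for $J\subseteq P_l$, so
\ClassAlg{} also gives an efficient policy for Theorem~\ref{thm:main} when the
buffers are equal.

\begin{theorem}
\label{thm:classes}
Let $\gamma\ge\Gamma(m,L)$, and let the buffers start full. For any $L$
classes, any input, and any schedule, \ClassAlg{} satisfies
\begin{align}
\sum_{t=1}^T\kappa_{P_l}(t)\le\sum_{t=1}^T\kappa^o_{P_l}(t)
\quad\text{for all $l$ and $T$}.
\label{eq:prefix}
\end{align}
From other initial stocks, this holds with $r_L(m)$ added on the right. If
$\gamma<\Gamma(m,L)$, then $K$ fails unboundedly, with slopes that take only
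$L$ distinct values.
\end{theorem}

By \eqref{eq:prefix}, \ClassAlg{} matches the clairvoyant for all linear costs
whose slopes are constant on classes and decrease with $l$. Note that
$\Gamma(m,1)=H_m$ and $\Gamma(m,m)=(m+1)/2$.

We record three facts about $d_l$. First, $d_l(n)$ is non-decreasing in $n$,
and $0\le d_{l+1}(n)-d_l(n)\le1$. Hence $\Gamma(m,L)$ is non-decreasing in $L$,
and for $n\le m$ and $l\le L$,
\begin{align}
\frac{r_l(n)}{nB}\le\Gamma(m,L)\le H_m+L-1.
\label{eq:d1}
\end{align}
Second, $d_l(j+1)-d_l(j)\ge1/j$. Multiplying by $j$ and summing over $j\le n$
gives
\begin{align}
B\,d_l(n+1)\ge r_l(n)/n+B.
\label{eq:d2}
\end{align}
Third, directly from the definition,
\begin{align}
d_{l+1}(n+1)=d_l(n)+1.
\label{eq:d3}
\end{align}

\begin{claim}
\label{claim:class-safe}
If $\gamma\ge\Gamma(m,L)$, the allocation of \ClassAlg{} is safe for
$(P_p,r_p)$ for every $p\le L$.
\end{claim}
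\begin{proof}
By \eqref{eq:d1}, the water level never exceeds $\gamma B$, so (S2) holds. Let
$J\subseteq P_p$ be short and closed at the final net levels $X$, and let
$n=|J|$. As before, the supply was used up with $l\le p$, and it suffices to
show that no user outside $J$ was served.

Suppose not. Let $l\le p$ be the last step at which some $j\notin J$ received a
positive amount, and let $X'$ be the net levels after that step. Then $X=X'$
outside $J$, and $X'_j$ is the lowest level in $P_l$.

If $J\subseteq P_l$, then $X_j\le X'_J/n\le X_J/n<r_p(n)/n$. By \eqref{eq:d2},
\begin{align*}
h(J\cup\{j\})-h(J)=B\,d_p(n+1)-X_j\ge B,
\end{align*}
contrary to \eqref{eq:closed}.

If $J\not\subseteq P_l$, then $l<p$. List $P_l$ by increasing $X'$, starting
with $j$. The water level was no higher than necessary, so for some $s\ge1$ the
first $s$ levels sum to at most $r_l(s)$. Take the least such $s$, let $I$ be
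these $s$ users, and put $a=|I\cap J|$. We have $a<s$ since $j\notin J$, and
$a<n$ since $J\not\subseteq P_l$. Minimality of $s$ gives
$X'_{I\cap J}\ge r_l(a)$, so $X_{I\setminus J}\le r_l(s)-r_l(a)$. By
monotonicity and \eqref{eq:d3},
\begin{align*}
r_p(n+s-a)-r_p(n)&\ge B\sum_{q=a+1}^sd_{l+1}(q+1)\\
&=r_l(s)-r_l(a)+(s-a)B.
\end{align*}
Thus $h(J\cup I)-h(J)\ge(s-a)B$, again contrary to \eqref{eq:closed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
Combine Claims~\ref{claim:compare} and~\ref{claim:class-safe}. The right side
of \eqref{eq:compare} is at most $r_L(m)$, and by \eqref{eq:d1} it is zero for
full buffers. For the converse, take classes of sizes $\nu,1,\ldots,1$. Then
\begin{align*}
\rho([m])=B\Big(\nu H_\nu+\sum_{l=2}^L(\nu+l-1)\Big)=m\,\Gamma(m,L)B.
\end{align*}
So $[m]$ is overloaded if $\gamma<\Gamma(m,L)$, and Claim~\ref{claim:lower}
applies.
\end{proof}

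\section{Network Constraints on the Supply}
\label{sec:network}

In this section, an allocation $S(t)\ge0$ is feasible, for policies and
schedules alike, if
\begin{align}
S_J(t)\le c_t(J)\quad\text{for all }J\subseteq[m].
\label{eq:polymatroid}
\end{align}
Here $c_t$ is any finite non-decreasing submodular function with
$c_t(\emptyset)=0$, revealed in slot $t$. This covers the flows that several
sources can deliver through a capacitated network \cite{Megiddo1974}, and hence
charging limits and intermittent connections. We use Edmonds' theorem
\cite{Edmonds1970} in the following form: for every chain of sets, some
feasible allocation satisfies \eqref{eq:polymatroid} with equality on all of
them.

\begin{theorem}
\label{thm:network}
Under \eqref{eq:polymatroid}, $K$ replaces foresight if
$K_j\ge\sum_{k=1}^m\max(B_j,B_k)$ for all $j$. It fails unboundedly if
$K_j<mB_j$ for some $j$. In particular, when all $B_i=B$, it replaces foresight
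if and only if every $K_j\ge mB$.
\end{theorem}

The idea is that \eqref{eq:super} forces the sets that matter in (S1) to be
nested, so they can all be made tight at once.

\begin{claim}
\label{claim:chain}
In every slot, some feasible allocation satisfies \textup{(S1)} for $([p],R)$
for all $p\le m$.
\end{claim}
\begin{proof}
Fix $\epsilon\in(0,1)$, and recall that $h$ depends on $S$ through $X$. Let $S$
be a feasible allocation that minimizes
\begin{align*}
\Phi(S)=\sum_{p=1}^m\sum_{J\subseteq[p]}\max_{I\subseteq[p]}
\big(h(I)-(1-\epsilon)B_{I\setminus J}\big).
\end{align*}
Call $I$ \emph{active at $p$} if it attains the maximum for $p$ and some $J$.
Since $B_{I'\setminus J}\le B_{I'\setminus I}+B_{I\setminus J}$, such a set
satisfies
\begin{align*}
h(I')\le h(I)+(1-\epsilon)B_{I'\setminus I}\quad\text{for all }I'\subseteq[p].
\end{align*}
Suppose $I$ is active at $p$ and $I'$ is active at $p'\ge p$, and neither
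contains the other. Then
\begin{align*}
h(I\cap I')\le h(I),\quad h(I\cup I')\le h(I')+(1-\epsilon)B_{I\setminus I'}.
\end{align*}
Adding these contradicts \eqref{eq:super}, because $B_{I\setminus I'}>0$. So
the active sets form a chain, and some feasible $S'$ makes all of them tight.

Move $S$ slightly toward $S'$. This does not increase $h$ on any active set,
and it strictly decreases $h$ on those that were not tight. If one of the
maxima were attained by no tight set, $\Phi$ would decrease. Hence, for all $p$
and $J\subseteq[p]$, some tight $J'\subseteq[p]$ has
$h(J)\le h(J')-(1-\epsilon)B_{J'\setminus J}$.

Finally, let $\epsilon\to0$ along a sequence on which $S$ converges and the
finitely many choices of $J'$ are constant. The limit satisfies (S1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
The hypothesis gives $K_j\ge R(J\cup\{j\})-R(J)$ for all $j$ and $J$, so (S2)
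always holds. The allocation of Claim~\ref{claim:chain} is therefore safe. The
proofs of Claim~\ref{claim:compare} and Theorem~\ref{thm:reduction} use the
supply constraint only through the notion of a tight set, so they apply
unchanged. The converse is proved in Appendix~\ref{app:network}.
\end{proof}

\section{Concave Costs with Insufficient Storage}
\label{sec:gap}

We return to the supply constraint of Sec.~\ref{sec:model}, with $B_i=B$ and
$K_i=\gamma B$, and consider concave costs with values in $[0,1]$. Let $\Delta$
be the infimum of the numbers $g\ge0$ with the following property. For all such
costs and every $\kappa^*$, some policy has cost at most
$\frac1m\sum_iV_i(\kappa_i^*)+g$ on every input on which $\kappa^*$ is
attainable. Define $\Delta_{\mathrm{sym}}$ in the same way, but for identical
costs $V_1=\cdots=V_m$.

\begin{theorem}
\label{thm:gap}
Let $\gamma\ge1$ and $\tau=\gamma-\ln m$. Then
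\begin{align*}
\Delta=\Big(1-\frac{\lfloor2\gamma-1\rfloor}{m}\Big)^+
\quad\text{and}\quad\Delta_{\mathrm{sym}}\ge1-e^{\tau}.
\end{align*}
If $1\le\tau\le m/64$, then
$\frac1{130\tau}\le\Delta_{\mathrm{sym}}\le\frac2\tau$.
\end{theorem}

So with unequal costs, a worst-case gap of $\mathcal O(1/m)$, the accuracy
obtained in \cite{BhimarajuCV2023}, requires $\gamma\ge m/2-\mathcal O(1)$.
With identical costs, the gap falls from nearly one to nearly zero within a
window around $\ln m$ whose width does not grow with $m$.

\begin{proof}
Let $n=\min(m,\lfloor2\gamma-1\rfloor)$. Applying Theorem~\ref{thm:main} to $n$
users and ignoring the others gives $\Delta\le1-n/m$.

For identical costs $V$ and $1\le\tau\le m/64$, let $L=\lfloor\tau\rfloor$.
Then $\Gamma(m,L)\le\ln m+L\le\gamma$ by \eqref{eq:d1}. Cut $[0,1]$ into $L$
equal intervals. Form classes, in increasing order, according to the interval
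that contains $V(\kappa_i^*)$. Discard empty classes and run \ClassAlg{}. Fix
$\epsilon>0$, put $\mu_l=\epsilon+\max_{i\in G_l}\kappa_i^*$, and let $v_l$ be
the right derivative of $V$ at $\mu_l$. By concavity, for $i\in G_l$,
\begin{align*}
V(\bk_i(T))\le V(\mu_l)+v_l\big(\bk_i(T)-\kappa_i^*\big).
\end{align*}
The $v_l$ are non-negative and non-increasing. So by
Theorem~\ref{thm:classes}, the last terms summed over all users have limit
superior at most $0$. Letting $\epsilon\to0$ gives
$\Delta_{\mathrm{sym}}\le1/L\le2/\tau$.

For the lower bounds, we use Claim~\ref{claim:lower} with $\delta\to0$ and the
functions
\begin{align*}
\phi_j(x)=\min\{1,\ x/\delta^{L-j+1/2}\},\quad j=1,\ldots,L.
\end{align*}
For large $T$, let $U=\{i:\bk_i(T)<\eta\delta^{L-\ell(i)}\}$. By (b), $U$ is
not overloaded. By (a), $\phi_j(\kappa_i^*)\to0$ for $j\ge\ell(i)$. For small
$\delta$, (c) gives $\phi_j(\bk_i(T))=1$ for $j<\ell(i)$. The same holds for
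$j=\ell(i)$ if $i\notin U$.

First take singleton classes and $V_i=\phi_i$. The gap is at least $1-|U|/m$,
up to a term that vanishes with $\delta$. Since $U$ is not overloaded,
$|U|\le n$. Thus $\Delta\ge1-n/m$.

Next take $V_i=\frac1L\sum_j\phi_j$ for all $i$. The gap is now at least
$(1-|U|/m)/L$, up to a vanishing term. For $L=1$, we have $H_{|U|}\le\gamma$
and so $|U|\le e^\gamma$. This gives $\Delta_{\mathrm{sym}}\ge1-e^\tau$.

For $1\le\tau\le m/64$, take $L=\lceil64\tau\rceil\le m$ classes, each of size
at most $2m/L$. Suppose $|U|\ge m/2$. By convexity of $x\ln x$,
\begin{align*}
\sum_lu_lH_{u_l}\ge\sum_lu_l\ln u_l\ge|U|\ln\frac m{2L}.
\end{align*}
Since $u_l\le2m/L$, we also have
\begin{align*}
\sum_{l:\,u_l>0}|U\cap P_{l-1}|
&\ge\frac L{2m}\sum_lu_l\,|U\cap P_{l-1}|\\
&=\frac L{4m}\Big(|U|^2-\sum_lu_l^2\Big)
\ge|U|\,\frac{L-4}8.
\end{align*}
For $L\ge64$, we have $(L-4)/8-\ln(2L)>L/64\ge\tau$. So
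$\rho(U)>\gamma B|U|$, a contradiction. Hence $|U|<m/2$, and
$\Delta_{\mathrm{sym}}\ge1/(2L)\ge1/(130\tau)$.
\end{proof}

\section{Conclusion \& Future Work}
\label{sec:conclusion}

With unlimited buffers, foresight does not reduce long-term shortfalls. We have
found exactly which finite buffers let a causal server match a clairvoyant one
with given buffers, when the causal server sees current consumption and knows
its target. One comparison inequality also gives the exact factors for equal
buffers with few priority classes or with network constraints. These thresholds
are worst-case, and the inputs that force them combine rare events with steep
costs.

Several questions remain.
(i)~Can safe allocations be computed in polynomial time for unequal buffers, or
under \eqref{eq:polymatroid}? We have bounded the running time only for
\ClassAlg{}.
(ii)~What is the exact region under \eqref{eq:polymatroid} when the $B_i$
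differ?
(iii)~If consumption is seen only after allocation, the thresholds lie between
those for $B_i$ and those for $B_i+\Fm$. Where do they lie when $\Fm$ is
comparable to the $B_i$?

\appendices

\section{Proof of Claim~\ref{claim:lower}}
\label{app:lower}

Each block independently draws a uniformly random set $U\subseteq[m]$, a
uniformly random ordering of the users, and a \emph{depth}
$\lambda\in\{0,\ldots,L\}$ with $\Pr(\lambda=l)$ proportional to
$\delta^{L-l}$. Thus $\frac12\delta^{L-l}\le\Pr(\lambda=l)\le\delta^{L-l}$.
Write $U_l=U\cap P_l$. The block has four parts. Supply and consumption are
zero unless mentioned, and consumption is spread in a fixed way over enough
slots to respect $\Fm$.
\begin{enumerate}
\item \emph{Refill.} An amount $B_{[m]}$ is supplied.
\item \emph{Stages} $l=L,L-1,\ldots,\max(\lambda,1)$. Stage $l$ is empty if
$u_l=0$. Otherwise, each $i\in U_{l-1}$ first consumes $B_i$. Then the
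lowest-numbered user of $U\cap G_l$ consumes $B_{U_{l-1}}$, and in each of
these slots the supply equals its consumption.
\item \emph{Test}, if $\lambda\ge1$. Let $b$ be the value of $B_i$ on
$G_\lambda$. In rounds $n=u_\lambda,\ldots,1$, the first $n$ users of
$U\cap G_\lambda$ in the random ordering consume $b$ each, and then $(n-1)b$ is
supplied.
\item \emph{Drain.} Each user $i\notin P_\lambda$ consumes $K_i+1$.
\end{enumerate}
Idle slots are appended so that all blocks have the same length $T_0$, which
does not depend on $\delta$.

For (a), consider the following schedule. It fills all buffers in the refill.
In each stage $l>\lambda$, it uses the supply to refill $U_{l-1}$. In stage
$\lambda$, it passes the supply to the consuming user, so $U\cap G_\lambda$
enters the test with full buffers. In round $n$ of the test, it refills the
first $n-1$ users. No user in $P_\lambda$ has a shortfall. So user $i$ has a
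shortfall only if $\lambda<\ell(i)$, which has probability at most
$2\delta^{L-\ell(i)+1}$. The shortfalls of different blocks are i.i.d., and (a)
follows from the strong law of large numbers.

For (c), the drain causes user $i$ a shortfall of at least $1$ whenever
$\lambda=\ell(i)-1$. So any $\eta<1/(2T_0)$ works.

For (b), fix an overloaded set $U$. Condition on the earlier blocks, on the
policy's randomness, and on the current block drawing this $U$. Up to the end
of stage $l$, the input is the same for all depths $\lambda\le l$. The policy
therefore has the same stock $Q^{(l)}$ at that moment for all these depths. Let
$Q^{(L+1)}$ be its stock after the refill. Let $\sigma_l$ be the expected total
shortfall of $U_l$ in the block given $\lambda=l$. Then
$\sigma_l\ge\sigma_l'+\sigma_l''$, where $\sigma'_l$ is the part incurred in
stage $l$ and $\sigma''_l$ is the part incurred in the test.

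Suppose $u_l>0$. In stage $l$, the consumption of $U_l$ exceeds the supply by
$B_{U_{l-1}}$. Hence
\begin{align}
Q^{(l)}_{U_l}\le Q^{(l+1)}_{U_l}-B_{U_{l-1}}+\sigma'_l.
\label{eq:stage}
\end{align}
Now consider the test at depth $l$. In round $n$, the average stock of the $n$
participants falls by at least $b/n$ minus their total shortfall. The user who
then leaves is uniformly distributed among them, given everything the policy
has seen. So its departure does not change the expected average stock. The last
user's stock is non-negative after round $1$, and therefore
\begin{align}
Q^{(l)}_{U\cap G_l}/u_l\ge bH_{u_l}-\sigma''_l.
\label{eq:test}
\end{align}
Multiplying \eqref{eq:test} by $u_l$ and subtracting it from \eqref{eq:stage},
we get
\begin{align*}
Q^{(l)}_{U_{l-1}}\le Q^{(l+1)}_{U_l}-B_{U_{l-1}}-H_{u_l}B_{U\cap G_l}
+m\sigma_l.
\end{align*}
If $u_l=0$, then simply $Q^{(l)}_{U_{l-1}}=Q^{(l+1)}_{U_l}$. Summing over $l$,
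and using $U_0=\emptyset$ and $Q^{(L+1)}_U\le K_U$, gives
\begin{align}
\sum_{l=1}^L\sigma_l\ge\frac{\rho(U)-K_U}{m}>0.
\label{eq:sigma}
\end{align}

Let $w_i=\delta^{\ell(i)-L}$. For $i\in P_l$, we have
$w_i\Pr(\lambda=l)\ge\frac12$. The set $U$ is drawn with probability $2^{-m}$.
So, given the earlier blocks and the policy's randomness, the expected
$w$-weighted shortfall of $U$ in a block is at least
\begin{align*}
\theta_U=\frac{\rho(U)-K_U}{2^{m+1}m}.
\end{align*}
The strong law for bounded martingale differences gives
\begin{align*}
\liminf_{T\to\infty}\sum_{i\in U}w_i\bk_i(T)\ge\theta_U/T_0
\quad\text{almost surely}.
\end{align*}
Thus (b) holds if $\eta<\theta_U/(mT_0)$ for all overloaded $U$. Neither
restriction on $\eta$ involves $\delta$.

Finally, suppose some set is overloaded, and let $V_i(x)=w_ix$. Every policy
has cost at least $\eta/m$ by (b), while
$\frac1m\sum_iw_i\kappa_i^*\le2\Fm\delta$ by (a). Letting $\delta\to0$ shows
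that $K$ fails unboundedly.

\section{Proof of the Converse in Theorem~\ref{thm:network}}
\label{app:network}

Renumber the users so that $K_1<mB_1$. We use only constraints of the form
$c_t(J)=c\cdot\mathbf 1\{J\cap N\ne\emptyset\}$, which describe a supply $c$
that can reach only the users in $N$.

Each block draws a depth $\lambda\in[m]$ with $\Pr(\lambda=l)$ proportional to
$\delta^{m-l}$, where $0<\delta<\frac12$. It begins with a supply $B_1$ that
reaches only user $1$. Stages $l=m,\ldots,\lambda$ follow. In stage $l$, user
$1$ first consumes $B_1$ with no supply. Then, if $l\ge2$, user $l$ consumes
$B_1$, and in each of these slots an equal supply reaches users $1$ and $l$.
Blocks are padded to a common length.

Consider the schedule that gives the supply of stage $\lambda$ to user
$\lambda$ and all other supply to user $1$. It has no shortfall in $[\lambda]$.
So it attains a vector with $\kappa_i^*\le2\Fm\delta^{m-i+1}$.

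Under any policy, a user $l\ge2$ never receives more than it consumes in a
slot. We may therefore count its shortfall as if its buffer were always empty.
This changes the total over all time by at most $K_l$. Condition on the earlier
blocks and on the policy's randomness. For $l\ge2$, let $\sigma_l$ be the
shortfall of user $l$ in stage $l$, which is the same for all depths
$\lambda\le l$. User $1$ receives at most $\sigma_l$ in that stage. At depth
$1$, user $1$ enters the stages with at most $K_1$ and consumes $mB_1$. So its
shortfall $\sigma_1$ at this depth satisfies
\begin{align*}
\sum_{l=1}^m\sigma_l\ge mB_1-K_1>0.
\end{align*}
This takes the place of \eqref{eq:sigma}. With $w_i=\delta^{i-m}$, the expected
weighted shortfall in each block is at least $(mB_1-K_1)/2$. As in
Appendix~\ref{app:lower}, the cost of every policy is almost surely at least a
positive constant independent of $\delta$, while
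$\frac1m\sum_iw_i\kappa_i^*\le2\Fm\delta$. Hence $K$ fails unboundedly.

\begin{thebibliography}{99}

\bibitem{ShenIP2026}
D.~Shen, M.~Ilic, and J.~Parsons, ``Dynamic storage operation under uncertainty
and the reliability externality: Implications for capacity investments,''
arXiv:2607.27021, 2026.

\bibitem{BhimarajuCV2023}
A.~Bhimaraju, A.~Chatterjee, and L.~R. Varshney, ``Dynamic resource allocation
to minimize concave costs of shortfalls,'' extended version, arXiv:2312.00896,
2023.

\bibitem{DietzS1987}
P.~Dietz and D.~Sleator, ``Two algorithms for maintaining order in a list,'' in
\emph{Proc. ACM STOC}, 1987.

\bibitem{ChrobakCINSW2001}
M.~Chrobak, J.~Csirik, C.~Imreh, J.~Noga, J.~Sgall, and G.~J. Woeginger, ``The
buffer minimization problem for multiprocessor scheduling with conflicts,'' in
\emph{Proc. ICALP}, 2001.

\bibitem{BarNoyFLN2003}
A.~Bar-Noy, A.~Freund, S.~Landa, and J.~Naor, ``Competitive on-line switching
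policies,'' \emph{Algorithmica}, vol.~36, 2003.

\bibitem{AwerbuchBBS2001}
B.~Awerbuch, P.~Berenbrink, A.~Brinkmann, and C.~Scheideler, ``Simple routing
strategies for adversarial systems,'' in \emph{Proc. IEEE FOCS}, 2001.

\bibitem{AnshelevichKK2008}
E.~Anshelevich, D.~Kempe, and J.~Kleinberg, ``Stability of load balancing
algorithms in dynamic adversarial systems,'' \emph{SIAM J. Comput.}, vol.~37,
2008.

\bibitem{AzarL2006}
Y.~Azar and A.~Litichevskey, ``Maximizing throughput in multi-queue switches,''
\emph{Algorithmica}, vol.~45, 2006.

\bibitem{Bienkowski2014}
M.~Bienkowski, ``An optimal lower bound for buffer management in multi-queue
switches,'' \emph{Algorithmica}, vol.~68, 2014.

\bibitem{AlBawaniS2013}
K.~Al-Bawani and A.~Souza, ``Buffer overflow management with class
segregation,'' \emph{Inf. Process. Lett.}, vol.~113, 2013.

\bibitem{KawaharaKM2015}
J.~Kawahara, K.~M. Kobayashi, and T.~Maeda, ``Tight analysis of priority
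queuing for egress traffic,'' \emph{Comput. Netw.}, vol.~91, 2015.

\bibitem{AlbersS2005}
S.~Albers and M.~Schmidt, ``On the performance of greedy algorithms in packet
buffering,'' \emph{SIAM J. Comput.}, vol.~35, 2005.

\bibitem{AwerbuchBS2003}
B.~Awerbuch, A.~Brinkmann, and C.~Scheideler, ``Anycasting in adversarial
systems: Routing and admission control,'' in \emph{Proc. ICALP}, 2003.

\bibitem{Neely2010}
M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic,
channels, and mobility,'' in \emph{Proc. IEEE CDC}, 2010.

\bibitem{AsgariN2026}
K.~Asgari and M.~J. Neely, ``Optimal regret for online storage control via
cumulative policies,'' arXiv:2609.21262, 2026.

\bibitem{Blackwell1956}
D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,''
\emph{Pacific J. Math.}, vol.~6, 1956.

\bibitem{HouBK2009}
I.-H. Hou, V.~Borkar, and P.~R. Kumar, ``A theory of QoS for wireless,'' in
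\emph{Proc. IEEE INFOCOM}, 2009.

\bibitem{Landau1953}
H.~G. Landau, ``On dominance relations and the structure of animal societies:
III. The condition for a score structure,'' \emph{Bull. Math. Biophys.},
vol.~15, 1953.

\bibitem{Megiddo1974}
N.~Megiddo, ``Optimal flows in networks with multiple sources and sinks,''
\emph{Math. Program.}, vol.~7, 1974.

\bibitem{Edmonds1970}
J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in
\emph{Combinatorial Structures and Their Applications}. Gordon and Breach,
1970.

\end{thebibliography}

\end{document}
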